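# Cones on which no barrier makes the self-dual embedding converge: sharp oscillation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Permenter, Friberg and Andersen solve arbitrary conic optimization problems using relative interior solutions of the self-dual homogeneous model. For symmetric cones, they obtain these solutions as limits of the central path of an extended-embedding. We show that this implementation does not extend to all cones, whichever logarithmically homogeneous self-concordant barrier is chosen. For most cones $\mathcal K$ of dimension $n\ge3$, in the sense of Baire category, every barrier has an instance whose central path oscillates forever among facial reduction certificates. If the barrier parameter is $\nu$, the accumulation points fill at least a fraction $(n-1)/(\nu+1)$ of the solution segment. On $\mathcal K\times\mathbb R_+$, every barrier also has a divergent ordinary central path for a strictly feasible primal-dual pair with one equation. Here the worst-case oscillation is at least $(n-2)/((\nu-1)(\nu-n+1))$. On the problem families considered, both bounds are attained for every possible $\nu$. Divergence of the two kinds thus becomes unavoidable in dimensions three and four, and these dimensions are minimal.

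## 1 Introduction

Fix a proper cone $\mathcal K\subseteq\mathbb R^n$ (closed, convex, pointed and full-dimensional), a surjective linear map $A:\mathbb R^n\to\mathbb R^m$, and vectors $b$ and $c$. They define the conic problems

$$
\inf\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \sup\{\langle b,y\rangle: c-A^*y\in\mathcal K^*\},\tag{1}
$$

and the homogeneous model

$$
\begin{gathered}
Ax=b\tau,\qquad s=c\tau-A^*y,\qquad \kappa=\langle b,y\rangle-\langle c,x\rangle,\\
(x,s,y,\tau,\kappa)\in\mathcal K\times\mathcal K^*\times\mathbb R^m\times\mathbb R_+\times\mathbb R_+ .
\end{gathered}\tag{2}
$$

Let $\mathbf H(\mathcal K)$ be the solution set of (2). Permenter, Friberg and Andersen [15] prove that a point of $\operatorname{relint}\mathbf H(\mathcal K)$ always yields a complementary solution, an improving ray or a facial reduction certificate. From this they build an algorithm for every closed convex cone. To produce the point, they take the limit of the central path of the extended-embedding of Ye et al. [19]. For symmetric cones, this limit exists by [11, 16].

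Every proper cone has self-concordant barriers, and each barrier defines a central path. One might therefore expect a good choice of barrier to remove the restriction to symmetric cones. For semialgebraic cones it does (Proposition 1). In this paper we show that for most cones no choice works.

We prove two lower bounds. The first (Theorem 2) concerns the case $\tau=\kappa=0$ singled out in [15]. The solutions of the embedding form a segment joining a primal and a dual facial reduction certificate, and the path never settles on how to weight the two. The second (Theorem 3 and Corollary 1) concerns problems that satisfy Slater's condition on both sides, where the computed solution $x/\tau$ itself diverges. Both bounds are sharp; see Table 1.

| Cone | Barrier | Behavior of the central path |
|---|---|---|
| Any | Any | Accumulation points lie in $\operatorname{relint}\mathbf H(\mathcal K)$ |
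| Semialgebraic | Universal | Converges on every instance |
| Most $\mathcal K\subseteq\mathbb R^n$, $n\geq 3$ | Any | Worst-case oscillation among certificates is at least $\frac{n-1}{\nu+1}$ |
| $\mathcal K\times\mathbb R_+$, same $\mathcal K$ | Any | Worst-case oscillation among optimal solutions is at least $\frac{n-2}{(\nu-1)(\nu-n+1)}$ |

*Table 1: Summary of results. Oscillation is measured as a fraction of the solution segment.*

In these bounds the barrier is attached to the cone, as in a solver, and the divergent instance may depend on it. The barrier may have any parameter and need not respect the product structure of $\mathcal K\times\mathbb R_+$. We also give an explicit three-dimensional cone with two fixed instances, one of which diverges for each barrier (Example 1). The algorithm of [15] remains correct if it is given an accumulation point. What fails is the existence of the limit.

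Divergent central paths are known outside the self-concordant setting. Gilbert et al. [7] obtain them from smooth nonlinear convex objectives. Bolte and Pauwels [2] obtain one from a linear objective and a specially constructed Legendre function on a square. In these examples the barrier or penalty is fixed as part of the construction, so they leave open whether each cone has some barrier whose paths all converge. Allamigeon et al. [1] prove a lower bound valid for all self-concordant barriers, but it concerns iteration counts in linear programming. To our knowledge, no cone was known on which every barrier has a divergent path.

Our proofs borrow two ideas. One is the estimate of a barrier near a simple vertex, which underlies the lower bound on $\nu$ of Nesterov and Nemirovskii [14, Proposition 2.3.6]. The other is the use of Baire category to produce irregular convex bodies [9, 12].

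Section 2 reviews barriers and central paths, and Section 3 constructs the cones. Sections 4 and 5 prove the two lower bounds and their sharpness.

## 2 Background on barriers and central paths

We write $x\preceq x'$ if $x'-x$ lies in the cone under discussion. We put $\operatorname{osc}f:=\limsup_{t\downarrow0}f(t)-\liminf_{t\downarrow0}f(t)$. A property holds for *most* points of a Baire space if it fails only on a countable union of nowhere dense sets.

### 2.1 Barriers

A *$\nu$-barrier* on $\mathcal K$ is a convex $C^3$ function $F$ on $\operatorname{int}\mathcal K$ that tends to $\infty$ at the boundary and satisfies

$$
|F'''(x)[v,v,v]|\le 2F''(x)[v,v]^{3/2},\qquad F(tx)=F(x)-\nu\log t .
$$

Its conjugate is $F_*(s):=\sup_x\{-\langle s,x\rangle-F(x)\}$.

**Lemma 1.** *Let $F$ be a $\nu$-barrier on $\mathcal K$, let $x,x'\in\operatorname{int}\mathcal K$, let $u,v\in\mathcal K$, and let $\lambda>0$.*

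*(a) $F_*$ is a $\nu$-barrier on $\mathcal K^*$, and $-F'$ and $-F_*'$ are inverse bijections between the interiors. Moreover, $F''(x)$ is positive definite and $\langle -F'(x),x\rangle=\nu$.*

*(b) If $x'\preceq\lambda x$, then $F(x')\ge F(x)-\nu\log\lambda$.*

*(c) $u\preceq\langle -F'(x),u\rangle x$. In particular, $\langle -F'(x),u\rangle\ge1/\lambda$ if $x-\lambda u\notin\operatorname{int}\mathcal K$.*

*(d) $|F''(x)[u,v]|\le\langle -F'(x),u\rangle\langle -F'(x),v\rangle$.*

*Proof.* Statement (a) is standard [14, Chapter 2], and (b) follows from $-F'\in\mathcal K^*$. Put $\|u\|_x:=F''(x)[u,u]^{1/2}$. By [14, Chapter 2], the closed unit ball of this norm about $x$ lies in $\mathcal K$, and $\|u\|_x\le\langle -F'(x),u\rangle$ for $u\in\mathcal K$. These facts give (c) and, with the Cauchy–Schwarz inequality, (d). ∎

The *universal barrier* $U(x):=\log\int_{\mathcal K^*}\exp(-\langle x,s\rangle)\,ds$ is an $n$-barrier; see [10] and [3, Section 2.1]. Our bounds are attained by the following modification.

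**Lemma 2.** *For $e\in\operatorname{int}\mathcal K^*$ and $M\ge0$, the function $U_M(x):=U(x)-M\log\langle e,x\rangle$ is an $(n+M)$-barrier.*

*Proof.* Only the derivative inequality needs checking. Put $r=U''(x)[v,v]^{1/2}$ and $r'=|\langle e,v\rangle|/\langle e,x\rangle$. Since the unit ball about $x$ lies in $\mathcal K$, we have $r'\le r$. Hence
$$|U_M'''(x)[v,v,v]|\le2(r^3+Mr'^3)\le 2r(r^2+Mr'^2)\le2(r^2+Mr'^2)^{3/2}.\qquad∎$$

### 2.2 The central path of the extended-embedding

Write $w=(x,s,y,\tau,\kappa)$, and let $\mathcal L$ be the subspace defined by the three equations in (2). The symmetric bilinear form

$$[w,w']:=\langle x,s'\rangle+\langle x',s\rangle+\tau\kappa'+\tau'\kappa$$

vanishes on $\mathcal L\times\mathcal L$. A *starting point* is any $\hat w$ whose conic components are interior. With $\alpha:=[\hat w,\hat w]/2$, the extended-embedding [15, (9)] can be written as

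$$
\begin{array}{ll}
\text{minimize}&\alpha\theta\\
\text{subject to}& w-\theta\hat w\in\mathcal L,\qquad [w,\hat w]=\alpha(1+\theta),\\
& w\in\mathcal K\times\mathcal K^*\times\mathbb R^m\times\mathbb R_+\times\mathbb R_+ .
\end{array}\tag{3}
$$

Its optimal solutions have $\theta=0$ and form the set $\Omega=\{w\in\mathbf H(\mathcal K):[w,\hat w]=\alpha\}$. Moreover, $\operatorname{relint}\Omega\subseteq\operatorname{relint}\mathbf H(\mathcal K)$ [15, Theorem 4].

For $\mu>0$, the central point is the feasible point minimizing $\alpha\theta/\mu+\Phi(w)$, where $\Phi(w):=F(x)+F_*(s)-\log\tau-\log\kappa$. Since (3) is strictly feasible and self-dual [13, 19], its primal and dual central paths coincide. The central point is thus the unique feasible point with

$$s=-\mu F'(x),\qquad x=-\mu F_*'(s),\qquad \tau\kappa=\mu .\tag{4}$$

Expanding $[w-\theta\hat w,w-\theta\hat w]=0$ gives $\alpha\theta=\langle x,s\rangle+\tau\kappa=(\nu+1)\mu$. We therefore parametrize the path by $\theta$, and put $\omega:=\theta/\mu=(\nu+1)/\alpha$.

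### 2.3 Accumulation points

The following positive statements are included for comparison, and their proofs follow known lines. The first adapts an argument of de Klerk et al. [6]; see [5] for accumulation points of a related path. The second uses o-minimality as in [8].

**Proposition 1.** *For every instance and starting point, the following hold.*

1. *For every $\nu$-barrier, the central path of (3) is bounded as $\theta\downarrow0$. Each accumulation point $\bar w$ lies in $\operatorname{relint}\Omega$ and satisfies $(\nu+1)\bar w-w^*\in\mathbf H(\mathcal K)$ for all $w^*\in\Omega$.*
2. *If $\mathcal K$ is semialgebraic and $F=U$, the central path converges.*

*Proof.* The second equation of (3) bounds the conic components, and surjectivity of $A$ then bounds $y$. Accumulation points clearly lie in $\Omega$. For $w^*\in\Omega$ we have $[w-\theta\hat w,w^*]=0$, so (4) gives

$$\langle-\Phi'(w),w^*\rangle=[w,w^*]/\mu=\nu+1.\tag{5}$$

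By Lemma 1(c), the conic components satisfy $w^*\preceq(\nu+1)w$. Hence $((\nu+1)\bar w-w^*)/\nu\in\Omega$ for every $w^*\in\Omega$. This places $\bar w$ in $\operatorname{relint}\Omega$ [17, Theorem 6.4].

For the second statement, note that $\exp U(x)=n!\operatorname{vol}\{s\in\mathcal K^*:\langle x,s\rangle\le1\}$. Finite volumes of the members of a semialgebraic family are polynomials in globally subanalytic functions of the parameters and their logarithms [4]. Thus $U$, and with it the path, is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. A bounded definable curve has a limit [18]. ∎

## 3 Nearly polyhedral cones

From now on $n\ge3$ and $d:=n-1$. Let $\mathfrak B$ be the Baire space of compact convex sets $B\subseteq\mathbb R^d$ with $0\in\operatorname{int}B$, under the Hausdorff metric. Put

$$a_p:=(1,p),\qquad e:=(1,0),\qquad \mathcal C_B:=\{ta_p:t\ge0,\ p\in B\},\qquad \mathcal K_B:=\mathcal C_B^* .$$

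Every proper cone in $\mathbb R^n$ is linearly isomorphic to some $\mathcal K_B$, and "most cones" refers to $\mathfrak B$. We write $s_0$ for the first coordinate of $s$. A body is *smooth* if each boundary point has a unique supporting hyperplane.

For $p\in\partial B$, $\|u\|\le1$ and $0<\theta\le1$, define the width

$$\rho(p,u,\theta):=\max\{r\in[0,1]:a_p+\theta e+r(0,u)\in\mathcal C_B\}.$$

### 3.1 Corners

The next definition describes nearby points $p$ and $q$ that behave like a vertex and a point inside a facet, at all depths between $\theta$ and $\eta$.

**Definition 1.** *Let $B\in\mathfrak B$ be smooth and let $0<\varepsilon<1$. An $\varepsilon$-corner of $B$ is a tuple $(p,q,\eta,\theta)$, with $p,q\in\partial B$, $\|p-q\|<\varepsilon$, $\theta>0$ and $\theta^\varepsilon\le\eta<\varepsilon$, that has the following two properties.*

*(C1) For every $\nu$-barrier $\Psi$ on $\mathcal C_B\times\mathbb R_+$ and every $\gamma>0$, the difference $\Delta(t,\gamma):=\Psi(a_p+te,\gamma)-\Psi(a_q+te,\gamma)$ satisfies*
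$$\Delta(\eta,\gamma)\le3\nu,\qquad \Delta(t,\gamma)\ge(n-2)\log(\eta/t)-n-2\nu\quad(\theta\le t\le\eta).$$

*(C2) $\rho(p,u,\theta)\le\theta^{1-\varepsilon}$ for all unit tangent vectors $u$ at $p$, and $\rho(q,u,\theta)\ge\theta^\varepsilon$ for all unit tangent vectors $u$ at $q$.*

*Call $B$ nearly polyhedral if it is smooth and strictly convex and, for every $\varepsilon$, the points $p$ of its $\varepsilon$-corners are dense in $\partial B$.*

An $\varepsilon$-corner is also an $\varepsilon'$-corner for $\varepsilon<\varepsilon'<1$. Also, $\eta/\theta\ge\varepsilon^{1-1/\varepsilon}$, which tends to $\infty$ as $\varepsilon\downarrow0$.

**Lemma 3.** *Let $v$ be a vertex of a simple polytope $P\in\mathfrak B$, and let $0<\varepsilon<1$. For all small $\delta>0$, every smooth $B$ with $P\subseteq B\subseteq(1+\delta)P$ has an $\varepsilon$-corner with $\|p-v\|<\varepsilon$.*

*Proof.* **Choice of $\eta$ and $\theta$.** Let $\ell_1,\dots,\ell_d$ be the linear functionals defining the facets of $\mathcal C_P$ through $a_v$, normalized by $\ell_i(e)=1$. Scaling the vectors $a_{v'}$ of the $d$ neighbors $v'$ of $v$ gives $g_1,\dots,g_d\in\mathcal C_P$ with $\ell_i(g_i)=1$ and $\ell_j(g_i)=0$ for $j\ne i$. Then $e=\lambda a_v+g_1+\dots+g_d$ for some $\lambda\in\mathbb R$.

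Put $g:=g_1+\dots+g_{d-1}$. For $\eta>0$ we have $a_v+\eta g=k\,a_{\bar q}$, where $k\ge1$ and $\bar q$ lies in the relative interior of the $d$-th facet of $P$. Fix $\eta<\varepsilon$ so small that $k\le2$, $\eta|\lambda|\le1$ and $\|\bar q-v\|<\varepsilon/2$.

Next choose $r_0\in(0,1]$ such that, for unit vectors $u$,

* $\bar q+r_0u\in P$ whenever $u$ is parallel to the $d$-th facet;
* $\min_i\ell_i(0,u)\le-r_0$ whenever $\sum_i\ell_i(0,u)=0$.

The second condition can be met by compactness, because the functionals $\ell_i(0,\cdot)$ are linearly independent. Finally, fix $\theta>0$ with $\theta^\varepsilon\le\min\{\eta,r_0/2\}$.

**Choice of $p$ and $q$.** The inclusions assumed for $B$ give $\mathcal C_P\subseteq\mathcal C_B$ and

$$\ell_i(s)\ge-\delta s_0\qquad(s\in\mathcal C_B).\tag{6}$$

Let $p$ minimize $\sum_i\ell_i(a_p)$ over $B$. The minimum is nonpositive, so $|\ell_i(a_p)|\le d\delta$. Let $q\in\partial B$ be the positive multiple of $\bar q$.

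As $\delta\downarrow0$ we have $p\to v$ and $q\to\bar q$, uniformly in $B$. The unit normal of $B$ at $q$ tends uniformly to that of the $d$-th facet, since any limit supports $P$ at $\bar q$. Take $\delta\le\theta/(4d)$ so small that $\|p-v\|$ and $\|q-\bar q\|$ are below $\varepsilon/4$, and that

$$\pm(a_p-a_v)\preceq\theta e/2,\qquad \pm(a_q-a_{\bar q})\preceq\theta e/2 .$$

For $\theta\le t\le\eta$, it follows that

$$
\begin{aligned}
\tfrac12(a_v+te)&\preceq a_p+te\preceq2(a_v+te),\\
\tfrac12(a_v+\eta g+te)&\preceq a_q+te\preceq2(a_v+\eta g+te).
\end{aligned}\tag{7}
$$

**Property (C1).** We have
$$2(a_v+\eta e)-(a_v+\eta g+\eta e)=(1+\eta\lambda)a_v+\eta g_d\in\mathcal C_B.$$
With (7), this gives $a_q+\eta e\preceq8(a_p+\eta e)$. Hence $\Delta(\eta,\gamma)\le\nu\log8\le3\nu$ by Lemma 1(b).

For the lower bound, put $s(r):=a_v+te+rg$ for $0\le r\le\eta$, and let $i<d$. The vector $s(r)-(2t+r)g_i$ has first coordinate at most $3$, and $\ell_i$ takes the value $-t<-3\delta$ on it. By (6), it lies outside $\mathcal C_B$. Lemma 1(c) therefore gives
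$$\langle-\Psi'(s(r),\gamma),(g_i,0)\rangle\ge1/(2t+r).$$
Summing over $i<d$ and integrating in $r$ yields
$$\Psi(s(0),\gamma)-\Psi(s(\eta),\gamma)\ge(n-2)\log\frac{2t+\eta}{2t}\ge(n-2)\log(\eta/t)-n .$$
By (7) and Lemma 1(b), $\Delta(t,\gamma)$ is at least the left side minus $2\nu\log2$.

**Property (C2).** Since $B$ is smooth, a unit tangent vector $u$ at $p$ satisfies $\sum_i\ell_i(0,u)=0$. If $a_p+\theta e+r(0,u)\in\mathcal C_B$ with $r\geq 0$, then (6), for a suitable $i$, gives $-2\delta\le d\delta+\theta-rr_0$. Hence $r\le2\theta/r_0\le\theta^{1-\varepsilon}$.

If $\delta$ is small, then for each unit tangent vector $u$ at $q$ there is a unit vector $\bar u$ parallel to the $d$-th facet with
$$a_q+\theta e+r_0(0,u)\succeq a_{\bar q}+r_0(0,\bar u)\succeq0.$$
Thus $\rho(q,u,\theta)\ge r_0\ge\theta^\varepsilon$. ∎

### 3.2 Two category arguments

**Theorem 1.** *Most $B\in\mathfrak B$ are nearly polyhedral.*

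*Proof.* For each simple polytope $P\in\mathfrak B$ and each $k\ge2$, choose $\delta(P,k)<1/k$ for which Lemma 3 holds at every vertex with $\varepsilon=1/k$. Let $\mathcal O_k$ consist of those $B$ for which some such $P$ satisfies
$$P\subseteq\operatorname{int}B,\qquad B\subseteq\operatorname{int}\,(1+\delta(P,k))P .$$
This set is open. It is dense because simple polytopes are dense and $(1+\delta)P\in\mathcal O_k$ for all small $\delta>0$. Most convex bodies are smooth and strictly convex [12]. Hence most $B$ have both properties and lie in every $\mathcal O_k$.

For such a $B$, the associated polytopes $P_k$ converge to $B$. Each $p_0\in\partial B$ is an extreme point, so its distance to the vertex set of $P_k$ tends to zero. Indeed, otherwise $B$ would be the convex hull of a compact subset that omits $p_0$. Lemma 3 now supplies $(1/k)$-corners whose points $p$ converge to $p_0$. ∎

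We use Baire category a second time to pass from a discrepancy between nearby instances to oscillation on a single instance.

**Lemma 4.** *Let $Z$ be a compact metric space. Let $f_t:Z\to\mathbb R$, $0<t<1$, be continuous and uniformly bounded. Suppose every nonempty open $O\subseteq Z$ satisfies*
$$\limsup_{t\downarrow0}\ \sup_{z,z'\in O}\,\bigl(f_t(z)-f_t(z')\bigr)\ge D.$$
*Then $\operatorname{osc}f_t(z)\ge D$ for most $z\in Z$.*

*Proof.* The exceptional points are covered by the countably many closed sets
$$\{z:\ l\le f_t(z)\le l'\text{ for all }t<1/k\},$$
where $l,l'$ are rational, $l'-l<D$ and $k\in\mathbb N$. By hypothesis, none of these sets has an interior point. ∎

## 4 Divergence among facial reduction certificates

For $B\in\mathfrak B$, $p\in\partial B$ and $\|u\|\le1$, put $c:=(0,u)$ and consider

$$\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad\langle a_p,x\rangle=0,\quad x\in\mathcal K_B.\tag{8}$$

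Fix a $\nu$-barrier $F$ on $\mathcal K_B$ and a starting point $\hat w$. Along the central path of (3), define

$$h(\theta):=\omega(\langle\hat s,x\rangle+\hat\tau\kappa),\qquad W_{p,u}(\theta):=\int_\theta^1h(t)\,\frac{dt}t .$$

For $\theta\le1$, the second equation of (3) gives $0\le h\le2(\nu+1)$.

### 4.1 Averages along the path

The integral $W_{p,u}$ can be estimated without locating the path.

**Lemma 5.** *For $0<\theta\le1$, the value $W_{p,u}(\theta)$ is continuous in $(p,u)$. With $\rho_\pm:=\rho(p,\pm u,\theta)$,*
$$-\nu\log(1+\rho_+/\rho_-)-O(1)\ \le\ W_{p,u}(\theta)-F_*(a_p+\theta e)+\log\rho_+\ \le\ O(1),$$
*where the constants depend only on $B$, $F$ and $\hat w$.*

*Proof.* Write $a=a_p$. The condition $w-\theta\hat w\in\mathcal L$ implies that

$$(s,\tau)=\theta(\hat s,\hat\tau)+\xi_1(a,0)+\xi_2(c,1)\tag{9}$$

for some $\xi\in\mathbb R^2$. It also implies that $(x-\theta\hat x,\kappa-\theta\hat\kappa)$ is orthogonal to $(a,0)$ and $(c,1)$. By (4), this last vector equals $-\mu E'(s,\tau)$, where
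$$E(s,\tau):=F_*(s)-\log\tau+\omega(\langle\hat x,s\rangle+\hat\kappa\tau).$$
So the central point minimizes $E$ over the plane (9). Call the minimum $V(\theta)$.

By the implicit function theorem, $V$ is $C^1$ in $(\theta,a,c)$, and
$$\theta V'(\theta)=\theta\langle E'(s,\tau),(\hat s,\hat\tau)\rangle=-h(\theta)+(\nu+1)\theta .$$
Thus $W_{p,u}(\theta)=V(\theta)-V(1)+(\nu+1)(1-\theta)$. This proves continuity. As $V(1)$ is bounded by compactness, it suffices to prove the estimates for $V(\theta)$.

Choose $R\ge\max\{1,\hat\tau\}$ such that $e\preceq R\hat s$, $\hat s\preceq Re$ and $(0,u')\preceq Re$ whenever $\|u'\|\le1$. Then

$$\rho_\pm\ge\theta/R.\tag{10}$$

For the upper bound, take $\xi=(1/R,\rho_+/(2R))$ in (9). Then
$$s\succeq\bigl(a+\theta e+\tfrac12\rho_+c\bigr)/R\succeq(a+\theta e)/(2R),\qquad\tau\ge\rho_+/(2R).$$
The linear part of $E$ is bounded at this point, so Lemma 1(b) gives the claim.

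For the lower bound, take any point (9) in the domain of $E$, and put $\lambda:=R+|\xi_1|+|\xi_2|$. Then $0\preceq s\preceq\lambda(a+\theta e)+\xi_2c$. There are two cases.

* If $\xi_2\ge0$, this relation gives $\xi_2\le\lambda\rho_+$. Since $\rho_-c\preceq a+\theta e$, we get $\xi_2c\preceq\lambda(\rho_+/\rho_-)(a+\theta e)$.
* If $\xi_2<0$, then $\tau>0$ gives $|\xi_2|\le R\theta$. Hence $\xi_2c\preceq R^2\theta e$.

In both cases, using (10),
$$s\preceq2R\lambda(1+\rho_+/\rho_-)(a+\theta e),\qquad\tau\le2R\lambda\rho_+ .$$
Lemma 1(b) now yields
$$F_*(s)-\log\tau\ge F_*(a+\theta e)-\log\rho_+-\nu\log(1+\rho_+/\rho_-)-(\nu+1)\log(2R\lambda).$$
Finally, $\xi_1=s_0-\theta\hat s_0$ and $\xi_2=\tau-\theta\hat\tau$, so $\lambda=O(1+\langle\hat x,s\rangle+\hat\kappa\tau)$. The linear part of $E$ therefore absorbs the last logarithm, up to a constant. ∎

Subtracting the estimates for two instances eliminates the barrier. This already gives an explicit example.

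**Example 1** (Two fixed instances in dimension three). Let $\chi$ be the convolution of $\max\{|r|-2,0\}$ with an even $C^\infty$ probability density supported in $[-1,1]$. With $\delta_k:=2^{-k^2}$, put

$$\varphi(r):=\sum_{k\ge1}\delta_k^{\,k}\chi(r/\delta_k),\qquad B:=\{(r,r'):\varphi(r)+r'^2\le1\}.$$

The function $\varphi$ is even, convex, $C^\infty$ and positive away from $0$, and all its derivatives vanish at $0$. In particular, $\partial B$ is $C^\infty$. Take $p=(0,1)$. We claim that *for every barrier and starting point, the central path of (3) diverges for at least one of the instances $u=(0,0)$ and $u=(1,0)$ of (8).*

Let $h_0$ and $h_1$ be the corresponding functions $h$. In the first instance $\rho_\pm=1$. In the second, for small $\theta$,
$$\rho_\pm=(1+\theta)\,\varphi^{-1}\bigl(1-(1+\theta)^{-2}\bigr).$$
By concavity of $\varphi^{-1}$, this is within constant factors of $\varphi^{-1}(\theta)$. Lemma 5 gives

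$$\int_\theta^1(h_1-h_0)\frac{dt}t=-\log\varphi^{-1}(\theta)+O(1).\tag{11}$$

Suppose $h_1-h_0$ has a limit. Since $\varphi$ is flat at $0$, the right side of (11) is $o(\log(1/\theta))$, so the limit is $0$. On the other hand,
$$\tfrac12\delta_k^{k-1}r\le\varphi(r)\le2\delta_k^{k-1}r\qquad(4\delta_k\le r\le\delta_{k-1}),$$
and $\delta_{k-1}/\delta_k\to\infty$. Subtracting (11) at $\theta=\varphi(\delta_{k-1})$ from (11) at $\theta=\varphi(4\delta_k)$ shows that the limit is $1$. This contradiction proves the claim.

### 4.2 The optimal bound

**Theorem 2.** *Let $B$ be nearly polyhedral. Let $Z$ be the compact set of pairs $(p,u)$ with $p\in\partial B$ and $u$ a unit tangent vector at $p$. For every $\nu$-barrier $F$ on $\mathcal K_B$ and every starting point, the embedding of (8) has the following properties.*

1. *For every $(p,u)\in Z$, we have $\tau=\kappa=0$ throughout $\mathbf H(\mathcal K_B)$. The set $\Omega$ is a segment whose endpoints give facial reduction certificates for the primal and the dual problem, respectively.*
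2. *For most $(p,u)\in Z$, the accumulation points of the central path form a subsegment of $\Omega$ of relative length at least $(n-1)/(\nu+1)$.*
3. *Necessarily $\nu\ge n$. If $F=U_{\nu-n}$, the relative length is at most $(n-1)/(\nu+1)$ for every $(p,u)\in Z$.*

*Proof.* **Statement 1.** By smoothness, $\mathcal K_B\cap a_p^\perp$ is a ray $\mathbb R_+x_p$. Tangency gives $\langle c,x_p\rangle=0$, and strict convexity gives $\mathcal C_B\cap x_p^\perp=\mathbb R_+a_p$.

If $w\in\mathbf H(\mathcal K_B)$, then $x\in\mathbb R_+x_p$, so $\kappa=0$. Also, $s=\tau c-ya_p$ is orthogonal to $x_p$, so $s\in\mathbb R_+a_p$ and $\tau=0$. Thus the endpoints of $\Omega$ are a positive multiple $w_P$ of $(0,a_p,-1,0,0)$ and a point $w_D=(x_D,0,0,0,0)$ with $x_D$ a positive multiple of $x_p$. The vectors $a_p$ and $x_p$ are facial reduction certificates by [15, Proposition 2].

**Statement 2.** We apply Lemma 4 to $f_\theta(p,u):=W_{p,u}(\theta)/\log(1/\theta)$. Let $O\subseteq Z$ be open and nonempty. Tangent hyperplanes of a smooth body vary continuously. So for all small $\varepsilon$ there are an $\varepsilon$-corner $(p,q,\eta,\theta)$ and vectors $u,u'$ with $(p,u),(q,u')\in O$.

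Use (C1) for the $(\nu+1)$-barrier $\Psi(s,\gamma)=F_*(s)-\log\gamma$. By Lemma 5, (C2), (10) and $\eta\ge\theta^\varepsilon$,

$$
\begin{aligned}
W_{p,u}(\theta)-W_{q,u'}(\theta)&\ge\Delta(\theta,1)+(1-2\varepsilon)\log(1/\theta)-\nu\log(1+R\theta^{-\varepsilon})-O(1)\\
&\ge\bigl(n-1-(n+\nu)\varepsilon\bigr)\log(1/\theta)-O(1).
\end{aligned}
$$

Letting $\varepsilon\downarrow0$ verifies the hypothesis of Lemma 4 with $D=n-1$. As $f_\theta$ is a logarithmic average of $h$, we get $\operatorname{osc}h\ge\operatorname{osc}f_\theta\ge n-1$ for most $(p,u)$.

The accumulation set of the path is compact and connected, so it is a subsegment of $\Omega$. The linear function defining $h$ equals $0$ at $w_P$ and $\nu+1$ at $w_D$. The claim follows.

**Statement 3.** Let $tw_D+(1-t)w_P$ be an accumulation point. Proposition 1 gives $1\le(\nu+1)t\le\nu$. Together with statement 2, this implies $\nu\ge n$.

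Now let $F=U_M$ with $M=\nu-n$. Apply (5) to $w^*=w_D$ along a sequence of central points tending to the accumulation point:
$$\langle-U'(x),x_D\rangle=\nu+1-M\frac{\langle e,x_D\rangle}{\langle e,x\rangle}\longrightarrow\nu+1-\frac Mt .$$
Lemma 1(c) for $U$ gives, in the limit, $x_D\preceq((\nu+1)t-M)x_D$. Hence $M+1\le(\nu+1)t\le\nu$, which is an interval of length $n-1$. ∎

For the universal barrier and most instances, the accumulation set is therefore exactly the part $1/(n+1)\le t\le n/(n+1)$ of $\Omega$. In high dimension, the path sweeps almost the whole solution set.

## 5 Divergence among optimal solutions

Suppose both problems in (1) are strictly feasible. The *ordinary central path* then consists of the minimizers of $\langle c,x\rangle/\mu+F(x)$ subject to $Ax=b$. On $\mathcal K_B$ with $B$ smooth it always converges, because the optimal solution is unique unless the objective is constant on the feasible set. We now show that one more nonnegative variable destroys convergence.

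For $p\in\partial B$ and $\sigma>0$, consider

$$\text{minimize }\langle a_p,x\rangle\quad\text{subject to}\quad\sigma\langle e,x\rangle+z=1,\quad(x,z)\in\mathcal K_B\times\mathbb R_+.\tag{12}$$

This problem and its dual are strictly feasible, and the unique dual solution is $y=0$. For smooth $B$, the primal solutions form a segment parametrized by $z\in[0,1]$. Given a barrier, let $z_{p,\sigma}(\mu)$ be the last coordinate of the ordinary central path.

### 5.1 The ordinary central path

**Theorem 3.** *Let $B$ be nearly polyhedral, and let $G$ be any $\nu$-barrier on $\mathcal K_B\times\mathbb R_+$. Then $\nu\ge n+1$, and the following hold with*
$$\Lambda:=\frac{n-2}{(\nu-1)(\nu-n+1)} .$$

1. *For most $p\in\partial B$, we have $\operatorname*{ess\,sup}_{\sigma>0}\operatorname{osc}z_{p,\sigma}\ge\Lambda$.*
2. *If $G(x,z)=U_{\nu-n-1}(x)-\log z$, then $\operatorname{osc}z_{p,\sigma}\le\Lambda$ for all $p$ and $\sigma$.*

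Since $G$ may couple $x$ and $z$ arbitrarily, we do not try to follow a single path. We follow a level curve of $G_*$, which crosses the dual paths of many values of $\sigma$.

*Proof.* **The path in dual coordinates.** For $t,\gamma>0$, put
$$\psi_p(t,\gamma):=G_*(a_p+te,\gamma),\qquad T:=-t\,\partial_t\psi_p,\qquad\Gamma:=-\gamma\,\partial_\gamma\psi_p,\qquad\zeta_p:=\frac\Gamma{T+\Gamma}.$$
Subtracting $t(e,0)$, $\gamma(0,1)$ or $(1+t)(a_p,0)$ from $(a_p+te,\gamma)$ gives a point outside the interior of the cone. Since $T+\Gamma+\langle-G_*',(a_p,0)\rangle=\nu$, Lemma 1(c) yields

$$T\ge1,\qquad\Gamma\ge1,\qquad T+\Gamma\le\nu-\frac1{1+t}\le\nu-1+t.\tag{13}$$

The interior dual slacks of (12) are $S=(a_p+\sigma\gamma e,\gamma)$ with $\gamma>0$. The point $-\mu G_*'(S)$ is primal feasible, and hence central, exactly when $\mu=\gamma/(T+\Gamma)$. Its last coordinate is then $\zeta_p(\sigma\gamma,\gamma)$. This $\mu$ is continuous in $\gamma$ and lies between $\gamma/\nu$ and $\gamma/2$. So $z_{p,\sigma}$ and $\gamma\mapsto\zeta_p(\sigma\gamma,\gamma)$ have the same upper and lower limits at $0$.

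**The bound on $\nu$.** At an $\varepsilon$-corner, (C1) for $\Psi=G_*$ and (13) give
$$(n-2)\log(\eta/\theta)-n-5\nu\le\Delta(\theta,\theta)-\Delta(\eta,\eta)\le\bigl((\nu-1+\eta)-2\bigr)\log(\eta/\theta).$$
Letting $\varepsilon\downarrow0$ shows $\nu\ge n+1$.

**Statement 1.** Fix an integer $L>\nu(n+5\nu)$. For $0<\eta<1$ and $0\le r\le L$, define $t(r)$ by
$$\psi_p\bigl(t(r),\,t(r)\exp r\bigr)=\psi_p(\eta,\eta).$$
The derivative of the left side with respect to $\log t$ is $-(T+\Gamma)\le-2$, so $t(r)$ exists and is unique. We have $t(0)=\eta$, and implicit differentiation gives $-d\log t/dr=\zeta_p$. Hence $t(r)\le\eta$, and

$$\Theta_p(\eta):=\log\frac\eta{t(L)}=\int_0^L\zeta_p\bigl(t(r),t(r)\exp r\bigr)\,dr\ \in\ \Bigl[\frac L{\nu-1+\eta},\,L\Bigr].\tag{14}$$

This quantity is continuous in $p$. For fixed $r$, the integrand equals $\zeta_p(\sigma\gamma,\gamma)$ with $\sigma=\exp(-r)$, and $\gamma\to0$ as $\eta\downarrow0$. Fatou's lemma, applied from above and from below, gives

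$$\operatorname{osc}\Theta_p\le\int_0^L\operatorname{osc}z_{p,\exp(-r)}\,dr.\tag{15}$$

Now take an $\varepsilon$-corner $(p,q,\eta,\theta)$ with $\varepsilon$ so small that $\eta/\theta\ge\exp L$. Let $t_p$ and $t_q$ be the values of $t(L)$ for $p$ and $q$. They lie in $[\theta,\eta]$ by (14). Writing $\Theta_p$ and $\Theta_q$ for the values at this $\eta$, the two level equations and (C1) give

$$
\begin{aligned}
\psi_p(t_q,t_q\exp L)-\psi_p(t_p,t_p\exp L)&=\Delta(t_q,t_q\exp L)-\Delta(\eta,\eta)\\
&\ge(n-2)\Theta_q-n-5\nu .
\end{aligned}
$$

The last expression is positive by (14) and the choice of $L$. Thus $t_q<t_p$, and (13) bounds the left side above by $(\nu-1+\eta)(\Theta_q-\Theta_p)$. Rearranging and using (14),

$$(\nu-n+1+\eta)(\Theta_q-\Theta_p)\ge(n-2)\Theta_p-n-5\nu\ge\frac{(n-2)L}{\nu-1+\eta}-n-5\nu .$$

Every nonempty open subset of $\partial B$ contains such points $p$ and $q$ with $\eta$ arbitrarily small. By Lemma 4, most $p$ satisfy
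$$\operatorname{osc}\Theta_p\ge\Lambda L-\frac{n+5\nu}{\nu-n+1}.$$
Most $p$ satisfy this for all admissible integers $L$ at once. Combine it with (15), divide by $L$, and let $L\to\infty$.

**Statement 2.** Put $M=\nu-n-1$. For the stated barrier, $\Gamma=1$ and $T=t\langle e,x\rangle$, where $-U_M'(x)=a_p+te$. Hence
$$-U'(x)=a_p+t'e,\qquad t':=t-M/\langle e,x\rangle .$$
This vector is interior to $\mathcal C_B$, so $t'>0$. Lemma 1(c) for $U_*$ gives $t'\langle e,x\rangle\ge1$, that is, $T\ge M+1$. With (13),
$$\frac1{\nu-1+t}\le\zeta_p\le\frac1{\nu-n+1}.$$
The difference of these bounds tends to $\Lambda$ as $t\downarrow0$. ∎

### 5.2 Arbitrary starting points

From an infeasible start, the embedding does not trace the ordinary central path. Nevertheless, no fixed starting point restores convergence.

**Corollary 1.** *In Theorem 3, let $p$ and $\sigma$ satisfy $\operatorname{osc}z_{p,\sigma}>0$, and fix any starting point. Replace the right-hand side $1$ in (12) by a sufficiently small $\beta>0$. Then $\liminf\tau>0$ along the central path of (3), but $(x,z)/\tau$ has no limit.*

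*Proof.* Write $X=(x,z)$, $c=(a_p,0)$ and $g=(\sigma e,1)$. The dual slack on the path is
$$S=\theta\hat S+\bar S,\qquad\bar S:=\xi_1c+\xi_2g,\qquad\xi_1:=\tau-\theta\hat\tau,\qquad\xi_2:=\theta\hat y-y .$$
A complementary solution exists. By Proposition 1, every accumulation point therefore has $\tau>0$, and hence $y=0$. So $\liminf\tau>0$ and $\gamma:=\xi_2/\xi_1\to0$.

We have $\langle g,X\rangle=\beta\tau+O(\theta)$ and $\hat\kappa\tau\le\alpha(1+\theta)$. Thus $z\le2\beta\alpha/\hat\kappa$ for small $\theta$. Let $\hat\gamma$ be the last coordinate of $\hat S$. Lemma 1(c) gives $z(\theta\hat\gamma+\xi_2)\ge\mu$, so
$$\frac{\xi_2}\theta\ge\frac{\hat\kappa}{2(\nu+1)\beta}-\hat\gamma .$$

Fix $\varepsilon>0$. Since $g$ is interior to the dual cone, for all sufficiently small $\beta$ we eventually have $\xi_2>0$ and $\theta\hat S\preceq\varepsilon\bar S$. Then $\langle-G_*',\theta\hat S\rangle\le\varepsilon\nu$ on the segment from $\bar S$ to $S$. By Lemma 1(d), $\log\langle-G_*',v\rangle$ changes by at most $\varepsilon\nu$ on this segment, for each nonzero $v$ in the dual cone.

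Taking $v=(0,1)$ and $v=g$ shows that $z/\langle g,X\rangle$ is within a factor $\exp(2\varepsilon\nu)$ of $\zeta_p(\sigma\gamma,\gamma)$. Here $\gamma$ is positive and continuous for small $\theta$, and it tends to zero. So, for small $\varepsilon$, the ratio $z/\langle g,X\rangle$ has no limit. Since $\langle g,X\rangle/\tau\to\beta$, neither does $z/\tau$. ∎

### 5.3 The smallest dimensions

Proper cones of dimension at most two are polyhedral. By Proposition 1, the dimension three in Theorem 2 is therefore minimal. The cones of Theorem 3 start in dimension four, and this is minimal too.

**Proposition 2.** *If $\mathcal K$ has dimension at most three and both problems in (1) are strictly feasible, the ordinary central path of the universal barrier converges.*

*Proof.* The optimal set is compact. The claim is clear if it is a point or if the objective is constant on the feasible set. In the remaining case the dimension is three, the only equation can be written $\langle g,x\rangle=1$, and the optimal set is a segment. This segment generates a two-dimensional face exposed by an optimal dual slack $s^*$.

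Choose coordinates in which $x_3=\langle s^*,x\rangle$, the face is $\mathbb R_+^2\times\{0\}$, and $(0,0,1)\in\mathcal K$. Then $g_1,g_2>0$. As $\mu\downarrow0$, the cones $\mathcal K_\mu:=\{(x_1,x_2,\xi):(x_1,x_2,\mu\xi)\in\mathcal K\}$ decrease to $\mathbb R_+^3$. By monotone convergence, their universal barriers $U^\mu$ tend to $-\log(x_1x_2\xi)$ on the open orthant. The convergence is locally uniform by convexity.

A linear change of variables alters the universal barrier only by a constant. So the central point minimizes $\xi+U^\mu$ subject to $g_1x_1+g_2x_2+\mu g_3\xi=1$. By convexity, these minimizers converge to the unique minimizer of the limiting problem. ∎

## 6 Conclusions

The algorithm of [15] applies to all closed convex cones, but its limit-point oracle does not. With the universal barrier, the limit exists for every semialgebraic proper cone. For most cones of dimension at least three, every barrier has an instance with no limit. After one nonnegative variable is added, this happens even under Slater's condition on both sides. On our two families, the best barriers reduce the oscillation at the exact rates given in Theorems 2 and 3, of order $1/\nu$ and $1/\nu^2$ for fixed $n$, but never remove it. Our divergent instances are abundant in the sense of category. We have not determined whether they must have positive measure within these families.

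## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proceedings of STOC*, 2022.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 2022.

[3] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587, 2015.

[4] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 2000.

[5] M. Cummins, M. Santamaria, and B. O'Donoghue. Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403, 2026.

[6] E. de Klerk, C. Roos, and T. Terlaky. Initialization in semidefinite programming via a self-dual skew-symmetric embedding. *Operations Research Letters*, 20, 1997.

[7] J. C. Gilbert, C. C. Gonzaga, and E. Karas. Examples of ill-behaved central paths in convex optimization. *Mathematical Programming*, 103, 2005.

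[8] L. M. Graña Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. *Optimization*, 51, 2002.

[9] P. M. Gruber. Baire categories in convexity. In *Handbook of Convex Geometry*. North-Holland, 1993.

[10] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21, 1996.

[11] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization*, 12, 2002.

[12] V. Klee. Some new results on smoothness and rotundity in normed linear spaces. *Mathematische Annalen*, 139, 1959.

[13] Z.-Q. Luo, J. F. Sturm, and S. Zhang. Conic convex programming and self-dual embedding. *Optimization Methods and Software*, 14, 2000.

[14] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[15] F. Permenter, H. A. Friberg, and E. D. Andersen. Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach. *SIAM Journal on Optimization*, 27, 2017. Numbering follows the preprint of August 18, 2016.

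[16] H. Ramírez and D. Sossa. On the central paths in symmetric cone programming. *Journal of Optimization Theory and Applications*, 172, 2017.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

[19] Y. Ye, M. J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, 19, 1994.
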